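# Likelihood Scores Yield Exact Conformal Predictive Distributions Only for Spherical Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow-based conformal predictive distribution moves a base sample along the gradient of a nonconformity score until it reaches a random conformal boundary. The natural ideal is to use the true negative log-density as the score and the true distribution as the base measure. We ask when this ideal sampler returns the truth. For positive densities on $\mathbb R^d$, $d\ge2$, with a unique global mode and isolated critical points, it does so if and only if the density is spherically symmetric. Otherwise the error has a positive lower bound that no base measure, mixing measure, or calibration set can remove. No convexity, tail rate, or nondegeneracy at the mode is assumed. The proof establishes a Liouville theorem for the hyperbolic equation $\operatorname{div}(\nabla u/|\nabla u|^2)=0$, using a monotonicity formula and a sharp exponential integrability estimate. For Gaussian laws we determine the smallest achievable total variation error up to universal constants, in every dimension.

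## 1 Introduction

Conformal prediction turns a score into nested sets with guaranteed coverage (Vovk et al., 2005). Conformal predictive systems turn such sets into a distribution on the line (Vovk et al., 2017). Harris (2026) gave a construction that works in any dimension: draw a base point and a confidence level, then follow the score gradient to the corresponding boundary. The result is a conformal predictive distribution (CPD).

Harris also bounds the Wasserstein error of a CPD from above. The bound suggests taking a base measure near the true law and a score near a monotone function of $-\log p$, where $p$ is the true density. This score is attractive for a second reason: density level sets have the least volume for their coverage (Lei et al., 2013). An upper bound, however, does not tell us what happens when both recommendations are followed perfectly. *Which distributions are recovered by the flow of their own likelihood?*

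The question leads to an equation with a history in mechanics. Recovery forces the level sets to move with normal speed inversely proportional to their area element, one of the motions studied by Bordemann and Hoppe (1995). The associated conservation law is an equilibrium equation of perfect plasticity; see Radayev (2008) for the three-dimensional theory. In the plane its solutions are Hencky–Prandtl nets, and Gevirtz (2000) classified the entire nets with isolated singularities. That is the closest rigidity result we know. It is specific to two dimensions, so the analytic novelty here lies in $d\ge3$. Since the equation is hyperbolic, the usual symmetry arguments based on the maximum principle are unavailable.

In this work we prove that recovery forces spherical symmetry in every dimension $d\ge2$ (Theorem 3.3). A local version covers bounded supports and many densities with tied modes (Section 3.3). For $N(a,\Sigma)$ we show that the least total variation error lies between $\kappa/33$ and $9\kappa$, where $\kappa$ is an explicit measure of anisotropy (Section 4).

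One step of the proof uses partial balayage (Gustafsson and Sakai, 1994). We take the idea of applying it to singular integrals from Ouyang et al. (2026); see also Spector and Stockdale (2026) and, for second-order operators, arXiv:2612.06870. The planar form of the estimate we need goes back to Astala (1994). We prove the required version in full, but claim no novelty for that technique.

## 2 Background

We fix the covariate and drop it from the notation. The response has law $P$ on $\mathbb R^d$, $d\ge2$, with a continuous density $p$ that tends to zero at infinity. The *regular set* $R$ consists of the points near which $p$ is $C^2$ with nonzero gradient. Its complement $Z$ is the *singular set*, and we assume throughout that $P(Z)=0$.

We write $|E|$ for Lebesgue measure, $B_r$ for the ball of radius $r$ about $0$, and $s_d$ for the area of $\partial B_1$. Matrices carry the Frobenius norm, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

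### 2.1 Nonconformity Flows

The *likelihood score* is $S=-\log p$. Put $w=\nabla S/|\nabla S|^2$ on $R$. For a threshold $\tau$, the flow of Harris (2026) is
$$y'=-\lambda\,(S(y)-\tau)\,w(y).$$
Let $\gamma_y$ be the maximal integral curve of $w$ in $R$ with $\gamma_y(S(y))=y$. We call it the *gradient line* through $y$. It satisfies $S(\gamma_y(s))=s$, so the flow started at $y$ converges to $\gamma_y(\tau)$ whenever that point is defined. Replacing $S$ by $g(S)$, with $g$ smooth and $g'>0$, only relabels the thresholds.

### 2.2 Conformal Predictive Distributions

A calibration set and a mixing measure on confidence levels together determine a law $\rho$ for the threshold. Given a base measure $\mu$, draw $(y,\tau)\sim\mu\otimes\rho$ and output $\gamma_y(\tau)$. If this point is undefined, the run fails and is recorded as a point of $Z$. We call the law $Q_{\mu,\rho}$ of the output a *flow law*.

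We allow arbitrary $\mu$ and $\rho$, so our lower bounds hold for every realization of the data. The *oracle CPD* is $Q^\star=Q_{P,\,S_\#P}$. It corresponds to the true base measure, population quantiles, and uniform mixing.

## 3 Results

### 3.1 Recovering a distribution

**Definition 3.1 (Recoverability).** $P$ is *recoverable* if it is a weak limit of flow laws of its likelihood score.

If $P$ is not recoverable, then both $W_2(P,Q_{\mu,\rho})$ and $\mathrm{TV}(P,Q_{\mu,\rho})$ are bounded away from zero, uniformly in $\mu$ and $\rho$.

The sampler chooses the gradient line and the score independently. To see what this requires of $p$, label each level by the volume it encloses:
$$F(s)=|\{S\le s\}|,\qquad u=F(S)\quad\text{on }\{p>0\}.$$
Finite level sets of $S$ are null, so $F$ is continuous and
$$|\{u\le t\}|=t\qquad\text{for }0\le t<|\{p>0\}|. \tag{1}$$

**Proposition 3.2 (Volume equation).** Let $P$ be recoverable. Then $F$ is $C^2$ with $F'>0$ on the open set $S(R)$, and $\operatorname{div}w=(F''/F')(S)$ on $R$. Consequently
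$$\operatorname{div}\frac{\nabla u}{|\nabla u|^2}=0\quad\text{on }R. \tag{2}$$
Moreover, $\nu=\nabla u/|\nabla u|$ and $q=-\log|\nabla u|$ satisfy
$$\operatorname{div}(\nu\otimes\nu)+\nabla q=0\quad\text{on }R. \tag{3}$$

The derivation is in Appendix A. Spherically symmetric decreasing densities give the solution $u_0(y)=|B_1|\,|y|^d$.

### 3.2 Rigidity

**Theorem 3.3 (Rigidity).** Suppose that $p>0$, that $Z$ is locally finite, and that $p$ has a unique global maximizer $a$. The following are equivalent:

1. $P$ is recoverable.
2. $Q^\star=P$.
3. $p(y)$ depends only on $|y-a|$.

The proof is in Appendix B.3. The density may have saddles and lower modes, and it may be flat or nondifferentiable at $a$. Two estimates drive the argument.

**Integrability.** Equation (3) controls both $|\nabla u|$ and its reciprocal, whatever the shape of the level sets.

**Proposition 3.4 (Exponential integrability).** Let $q$ and a unit vector field $\nu$ be $C^1$ and satisfy (3) on $B_2$ minus a finite set. Then $q\in L^2_{\rm loc}(B_2)$, and (3) holds in distributions on $B_2$. If $\bar q$ is the mean of $q$ over $B_1$, then
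$$|\{y\in B_1:|q(y)-\bar q|>t\}|\le C_d\exp\Big(-\frac{d}{d-1}\,t\Big),\qquad t>0.$$

The proof is in Appendix B.1. The solution $u_0$ shows that the exponent is sharp. What we need is that it exceeds $1$, which prevents the flux leaving the mode from concentrating in thin jets.

**Monotonicity.** Place the origin at the mode, write $\hat y=y/|y|$, and set
$$c=\nu\cdot\hat y,\qquad \delta=1-c^2,\qquad V=\frac{s_d|y|^{d-1}}{|\nabla u|},\qquad M(r)=\langle\log V-\delta\rangle_r,$$
where $\langle\cdot\rangle_r$ is the mean over $\partial B_r$. Thus $\delta$ measures how far the flow is from radial, and $V$ compares its speed with that of $u_0$. For $u_0$ we have $M\equiv0$.

**Proposition 3.5 (Monotonicity).** Let $0<r_0\le\infty$. Suppose $u$ is $C^2$, has nonzero gradient, and solves (2) on $B_{r_0}$ minus a locally finite set. After a change on a null set, $M$ is locally absolutely continuous on $(0,r_0)$ and
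$$M'(r)=\frac dr\,\langle\delta\rangle_r\ \ge 0.$$

The proof is in Appendix B.2. We obtain Theorem 3.3 by showing that $M(0+)\ge0$ and $M(\infty)\le0$.

### 3.3 Bounded supports and tied modes

When the prediction sets are star-shaped, no information at infinity is needed.

**Theorem 3.6 (Local rigidity).** Let $P$ be recoverable, and let $\Omega$ be a component of $\{p>t\}$ for some $t\ge0$. Suppose $\Omega\cap Z=\{a\}$ and $(y-a)\cdot\nabla p(y)\le0$ on $\Omega\setminus\{a\}$. Then $\Omega$ is $\mathbb R^d$ or a ball centered at $a$, and $p$ depends only on $|y-a|$ in $\Omega$.

**Corollary 3.7.** A recoverable $P$ is spherically symmetric in each of the following cases:

1. $p$ is quasi-concave and $Z\cap\{p>0\}$ is a single point.
2. $p$ is real-analytic on $\mathbb R^d$, and some local maximizer is an isolated critical point.
3. $p$ is positive and $C^2$, and all its critical points are nondegenerate.

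The proofs are in Appendix B.4. The first case allows bounded support. The other two do not assume a unique global mode.

## 4 Examples

### 4.1 Gaussian Laws

For $P=N(a,\Sigma)$ the likelihood score is the Mahalanobis score. Define $\kappa\in[0,1)$ by
$$\kappa^2=1-\frac{(\operatorname{tr}\Sigma^{-1})^2}{d\,\operatorname{tr}\Sigma^{-2}}.$$
It vanishes exactly when $\Sigma$ is a multiple of the identity.

**Proposition 4.1 (Gaussian error).** For every $d\ge2$ and every positive definite $\Sigma$,
$$\frac{\kappa}{33}\ \le\ \inf_{\mu,\rho}\mathrm{TV}(P,Q_{\mu,\rho})\ \le\ \mathrm{TV}(P,Q^\star)\ \le\ 9\kappa .$$

The proof is in Appendix B.5. Although the score concentrates in high dimension, the total variation error does not disappear. For instance, if half the eigenvalues of $\Sigma$ equal $1$ and half equal $3$, then $\kappa=1/\sqrt5$ in every even dimension.

### 4.2 Nonspherical Laws That Are Recovered

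**One dimension.** Let $h$ be positive, smooth and integrable on $[0,\infty)$, with $h'<0$ on $(0,\infty)$. Take $p(y)$ proportional to $h(y/\sigma_+)$ for $y\ge0$ and to $h(-y/\sigma_-)$ for $y<0$. The sign is independent of the density level, so $Q^\star=P$ even if $\sigma_+\ne\sigma_-$. Hence $d\ge2$ is necessary.

**A ridge of modes.** Let $\Gamma$ be any compact connected real-analytic hypersurface. Equation (2), for an unknown $v$, reads
$$|\nabla v|^2\Delta v-2\nabla v^\top D^2v\,\nabla v=0.$$
The data $v=0$, $\partial_nv=1$ on $\Gamma$ are noncharacteristic, so the Cauchy–Kovalevskaya theorem gives a solution near $\Gamma$. The flow of $\nabla v/|\nabla v|^2$ identifies a shell around $\Gamma$ with $(-\epsilon,\epsilon)\times\Gamma$, and Lebesgue measure becomes $dv\,dA$.

Take $p=h(v)$ on the shell and $p=0$ elsewhere, where $h$ is a normalized smooth even bump on $[-\epsilon,\epsilon]$ with $h'<0$ on $(0,\epsilon)$. A gradient line is specified by the sign of $v$ and a point of $\Gamma$. Under $P$ this pair is independent of $|v|$, so $Q^\star=P$. Thus closed level sets alone do not force symmetry.

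## 5 Discussion

Under the hypotheses of Theorem 3.3, the Euclidean flow can combine minimum-volume prediction sets with a correct predictive distribution only for spherical laws. Better base samples and more calibration data cannot remove the obstruction.

The theorem also identifies what a constant preconditioner achieves. Suppose the velocity is chosen to minimize $v^\top Gv$, for a positive definite $G$, instead of $|v|^2$. The flow is then Euclidean in the coordinates $G^{1/2}y$. Under the same hypotheses, it recovers exactly the densities that are functions of $(y-a)^\top G(y-a)$. In particular, $G=\Sigma^{-1}$ removes the Gaussian error, and no constant $G$ works outside the elliptical family.

Our results have three limitations. They concern likelihood scores only. The error bound is explicit only for Gaussians. Finally, tied global modes remain open outside the cases of Section 3.3, and we do not know whether star-shapedness can be dropped from Theorem 3.6.

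## A The volume equation

We prove Proposition 3.2. Let $Q_n=Q_{\mu_n,\rho_n}$ converge weakly to $P$. Since $R$ is open and $P(R)=1$, the failure probability $Q_n(Z)$ tends to zero. A successful run has score equal to its threshold. Hence, for $f\in C_c(\mathbb R)$,
$$\rho_n(f)\longrightarrow\int f(S)\,dP=\int f(s)e^{-s}\,dF(s).$$

Fix $y_0\in R$ and put $s_0=S(y_0)$. Choose a small open interval $I\ni s_0$ and a small neighborhood $D$ of $y_0$ in $\{S=s_0\}$. The map $(s,y)\mapsto\gamma_y(s)$ is a $C^1$ diffeomorphism from $I\times D$ onto an open subset of $R$. By Liouville's formula, Lebesgue measure in these coordinates is
$$j(s,y)\,ds\,\frac{dA(y)}{|\nabla S(y)|},\qquad j(s,y)=\exp\int_{s_0}^s(\operatorname{div}w)(\gamma_y(t))\,dt .$$

A gradient line that meets this box crosses all of it. So for $f\in C_c(I)$ and $g\in C_c(D)$ we have $Q_n(f\otimes g)=\rho_n(f)\,m_n(g)$, where $m_n(g)$ does not depend on $f$. For nonnegative, nonzero $f_0\in C_c(I)$ and $g\in C_c(D)$, passing to the limit gives
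$$\frac{P(f\otimes g)}{P(f_0\otimes g)}=\frac{\int fe^{-s}\,dF}{\int f_0e^{-s}\,dF}.$$
As $g$ concentrates at $y_0$, the left side tends to
$$\frac{\int fe^{-s}j(s,y_0)\,ds}{\int f_0e^{-s}j(s,y_0)\,ds}.$$
Therefore $dF=Cj(s,y_0)\,ds$ on $I$, with $C>0$. Thus $F$ is $C^2$ there, $F'>0$, and $(F''/F')(s_0)=\operatorname{div}w(y_0)$.

Since $\nabla u/|\nabla u|^2=w/F'(S)$ and $w\cdot\nabla S=1$, equation (2) follows. Finally, (2) gives
$$\sum_j\partial_j\frac{\partial_iu\,\partial_ju}{|\nabla u|^2}=\sum_j\frac{\partial_{ij}u\,\partial_ju}{|\nabla u|^2}=\partial_i\log|\nabla u|,$$
which is (3). ∎

## B Proofs

### B.1 Proof of Proposition 3.4

Let $Z_0$ be the finite exceptional set. Put $A=\nu\otimes\nu-I/d$ and $\sigma=\sqrt{(d-1)/d}$. Then $A$ is trace-free, $|A|=\sigma$, and $\nabla q=-\operatorname{div}A$ off $Z_0$.

Let $T$ be the Fourier multiplier with matrix symbol $\xi\otimes\xi/|\xi|^2-I/d$. It satisfies
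$$\|Tf\|_2=\sigma\|f\|_2,\qquad T\Delta v=D^2v-(\Delta v)I/d .$$

**Step 1 (removing the singular points).** Let $X\in C_c^\infty(B_2;\mathbb R^d)$ be divergence-free. By the Poincaré lemma, $X=\operatorname{div}N$ for a smooth antisymmetric matrix field $N$. For a smooth cutoff $\eta$ equal to $1$ near $0$, put
$$X_\epsilon=X-\sum_{z\in Z_0}\operatorname{div}\Big[\eta\Big(\frac{\cdot-z}{\epsilon}\Big)\big(N-N(z)\big)\Big].$$
For small $\epsilon$, this is a divergence-free test field vanishing near $Z_0$, so $\int A:DX_\epsilon=0$. Also $\|DX-DX_\epsilon\|_1=O(\epsilon^{d-1})$. Hence $\int A:DX=0$.

By de Rham's theorem, a vector distribution that annihilates all divergence-free test fields is a gradient. So $\operatorname{div}A=-\nabla\tilde q$ on $B_2$ for a distribution $\tilde q$. Since $B_2\setminus Z_0$ is connected, we may take $\tilde q=q$ there.

Put $q_1=-T^*(1_{B_2}A)\in L^2(\mathbb R^d)$. On $B_2$ we have $\Delta q_1=-\operatorname{div}\operatorname{div}A=\Delta\tilde q$, so $\tilde q-q_1$ is harmonic. Therefore $\tilde q\in L^2_{\rm loc}$ and $\tilde q=q$ almost everywhere. This proves the first two assertions.

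The harmonic field $\nabla(q-q_1)=-\operatorname{div}A-\nabla q_1$ has $H^{-1}(B_2)$ norm at most $C_d$. By the mean value property, it is bounded on $B_1$ by a dimensional constant. Since $\|q_1\|_2\le C_d$, it remains to prove the tail bound for $|q_1|$.

**Step 2 (partial balayage).** Let $E\subset B_1$ have measure $\varepsilon>0$, and let $s>\varepsilon$. We claim there is a set $U$ such that
$$|U|\le s,\qquad \int_{U^c}|T1_E|^2\le\frac{\sigma^2\varepsilon^2}{s}. \tag{4}$$

We use the classical obstacle problem (Kinderlehrer and Stampacchia, 1980, Chapters II and IV). For bounded $f$ on a ball $B$, let $v$ minimize $\int_B(\frac12|\nabla v|^2-fv)$ over nonnegative $v\in H_0^1(B)$. Then $v\in H^2(B)$ and $-\Delta v\ge f$, with equality almost everywhere on $\{v>0\}$. Moreover, $v$ lies below every nonnegative $v^*\in H^1(B)$ satisfying $-\Delta v^*\ge f$.

Take $\theta=\varepsilon/s$, $f=1_E-\theta$, $L=\theta^{-1/d}$ and $B=B_{2L}$. Let $v^*$ be the $C^1$ radial function that vanishes outside $B_L$ and satisfies $\Delta v^*=\theta1_{B_L}-1_{B_1}$. It is radially nonincreasing, hence nonnegative, and $-\Delta v^*\ge f$. So $v$ has compact support and extends by zero to $H^2(\mathbb R^d)$.

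Set $g=1_E+\Delta v$ and $U=\{v>0\}$. Almost everywhere on $U^c$ we have $D^2v=0$. Consequently $0\le g\le\theta$, $g=\theta$ on $U$, and $\int g=\varepsilon$. This gives $|U|\le s$ and $\|g\|_2^2\le\theta\varepsilon$. Since $T1_E=Tg$ almost everywhere on $U^c$, (4) follows.

**Step 3 (duality).** Let $k$ be the decreasing rearrangement of $|T1_E|$, and let $G(s)=\int_s^\infty k^2$. Then $G\le\sigma^2\varepsilon$, and (4) gives $G(s)\le\sigma^2\varepsilon^2/s$ for $s>\varepsilon$. With $b=|B_2|$ and $\Lambda=2+\log(b/\varepsilon)$,
$$\int_0^b(s+\varepsilon)k(s)^2\,ds\le\varepsilon G(0)+\int_0^bG\le\sigma^2\varepsilon^2\Lambda,\qquad\int_0^b\frac{ds}{s+\varepsilon}\le\Lambda .$$
By Cauchy–Schwarz, $\int_{B_2}|T1_E|\le\int_0^bk\le\sigma\varepsilon\Lambda$. Hence
$$\Big|\int_Eq_1\Big|=\Big|\int_{B_2}A:T1_E\Big|\le\sigma^2|E|\Big(2+\log\frac b{|E|}\Big).$$
Taking $E=B_1\cap\{\pm q_1>t\}$ yields $|E|\le be^{2}e^{-t/\sigma^2}$. ∎

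### B.2 Proof of Proposition 3.5

By Proposition 3.4, $q$ is locally square integrable and (3) holds across the exceptional points. Since $\log V=q+(d-1)\log|y|+\log s_d$, we have in distributions on $B_{r_0}\setminus\{0\}$
$$\operatorname{div}\big(\nu\otimes\nu+(\log V)I\big)=(d-1)\frac{\hat y}{|y|}=\operatorname{div}(\hat y\otimes\hat y). \tag{5}$$
Apply the matrix on the left to $y/|y|^d$, and call the result
$$K=|y|^{1-d}\big(c\,\nu+(\log V)\,\hat y\big).$$
The derivative of $y/|y|^d$ is the trace-free matrix $|y|^{-d}(I-d\,\hat y\otimes\hat y)$. The product rule therefore gives
$$\operatorname{div}K=\frac{d-1}{|y|^d}+\frac{1-d\,c^2}{|y|^d}=\frac{d}{|y|^d}\,\delta. \tag{6}$$
The flux of $K$ through $\partial B_r$ is $s_d(M(r)+1)$. Testing (6) against radial functions proves the formula for $M'$. ∎

### B.3 Proof of Theorem 3.3

We first record what monotonicity implies at very small and very large scales. Let $\mathcal A=\{1/2<|y|<1\}$, $V_r(y)=V(ry)$ and $\delta_r(y)=\delta(ry)$.

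**Lemma B.1.** In the setting of Proposition 3.5, let $r\to0$, or let $r\to\infty$ if $r_0=\infty$. Write $M_*\in[-\infty,\infty]$ for the limit of $M(r)$. The following limits hold in $L^1(\mathcal A)$.

1. If $M_*$ is finite, then $\delta_r\to0$, $V_r\to e^{M_*}$ and $1/V_r\to e^{-M_*}$.
2. If $M_*=-\infty$, then $V_r\to0$. If $M_*=+\infty$, then $1/V_r\to0$.

*Proof.* Let $\ell_r$ and $\bar\delta_r$ be the means of $\log V_r$ and $\delta_r$ over $\mathcal A$. Proposition 3.5 gives
$$M(r/2)\le\ell_r-\bar\delta_r\le M(r),\qquad \bar\delta_r\le C_d\big(M(r)-M(r/2)\big).$$
Since $0\le\bar\delta_r\le1$, it follows that $\ell_r\to M_*$ in all cases, and that $\bar\delta_r\to0$ if $M_*$ is finite.

Fix $1<\beta<d/(d-1)$. On $\mathcal A$, the oscillation of $\log V_r-q(r\,\cdot)$ is bounded independently of $r$. Proposition 3.4, applied to $q(r\,\cdot)$ and $\nu(r\,\cdot)$, therefore shows that $e^{-\ell_r}V_r$ and its reciprocal are bounded in $L^\beta(\mathcal A)$. This proves part 2.

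For part 1 we use Nečas's inequality: on a bounded connected Lipschitz domain, $\|f-\bar f\|_{L^2}\le C\|\nabla f\|_{H^{-1}}$, where $\bar f$ is the mean of $f$ (Girault and Raviart, 1986, Chapter I). By (5) and the identity $|\nu\otimes\nu-\hat y\otimes\hat y|^2=2\delta$,
$$\|\log V_r-\ell_r\|_{L^2(\mathcal A)}^2\le C_d\,\bar\delta_r\to0 .$$
So $V_r^{\pm1}\to e^{\pm M_*}$ in measure. The $L^\beta$ bound upgrades this to convergence in $L^1$. ∎

We now prove the theorem, taking $a=0$. Statement 2 clearly implies statement 1.

Suppose statement 3 holds. Then $Z$ is rotation invariant and locally finite, so $Z=\{0\}$. The gradient lines are rays, and the score is a strictly increasing function of the radius. Radius and direction are independent under $P$, which gives statement 2.

It remains to show that statement 1 implies statement 3. By Proposition 3.2, we may apply Proposition 3.5 with $r_0=\infty$.

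**Step 1 (the mode).** By (2), the flux of $\nabla u/|\nabla u|^2$ through small spheres is a constant,
$$m=\langle Vc\rangle_r.$$
It equals the flux through a small level surface surrounding $0$, namely $\int_{\{u=t\}}|\nabla u|^{-1}\,dA>0$. Since $c\le1$, the mean of $V_r$ over $\mathcal A$ is at least $m$. Lemma B.1 then gives
$$M(0+)\ge\log m. \tag{7}$$
This argument applies at any local maximizer that is isolated in $Z$, using the nearby part of the level set. Such a maximizer is automatically strict.

Here the global mode is unique, so the sets $\{u\le t\}$ shrink to $\{0\}$ as $t\to0$. Equation (1) and the coarea formula give $m=1$. Thus $M(0+)\ge0$.

**Step 2 (infinity).** Put $M_\infty=\lim_{r\to\infty}M(r)\in[0,\infty]$ and $u_r(y)=r^{-d}u(ry)$. Then
$$|\nabla u_r|=\frac{s_d|y|^{d-1}}{V_r}.$$
The function $u_r$ is continuous on $\overline{\mathcal A}$, is $C^1$ off a finite set, and has integrable gradient. It therefore belongs to $W^{1,1}(\mathcal A)$.

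By Lemma B.1, $|\nabla u_r|\to e^{-M_\infty}s_d|y|^{d-1}$ in $L^1(\mathcal A)$. The tangential part of $\nabla u_r$ has length $\sqrt{\delta_r}\,|\nabla u_r|$. It tends to zero in $L^1$, whether $M_\infty$ is finite or infinite.

By the Poincaré inequality and Rellich's theorem, $u_r$ minus its mean converges in $L^1(\mathcal A)$ along a subsequence. The limit $v$ has zero tangential derivatives, so it is radial. It also satisfies $|\nabla v|\le e^{-M_\infty}s_d|y|^{d-1}$. Its values therefore lie in an interval of length
$$e^{-M_\infty}\int_{1/2}^1s_d\,t^{d-1}\,dt=e^{-M_\infty}|\mathcal A|.$$

On the other hand, (1) gives $|\{u_r\in I\}|\le|I|$ for every interval $I$. Fix $\epsilon>0$. Along the subsequence, $u_r$ maps all of $\mathcal A$, except a set of measure $o(1)$, into an interval of length $e^{-M_\infty}|\mathcal A|+\epsilon$. Hence $|\mathcal A|\le e^{-M_\infty}|\mathcal A|$, and so $M_\infty\le0$.

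**Step 3 (conclusion).** The nondecreasing function $M$ is identically zero. Thus $\delta=0$ almost everywhere, and by continuity everywhere on $R$. So $p$ is constant on every sphere about $0$ that misses $Z$. Only countably many spheres meet $Z$, and continuity of $p$ handles those. ∎

### B.4 Proofs of Theorem 3.6 and Corollary 3.7

**Local rigidity.** Take $a=0$. For $t<t'<\sup_\Omega p$, the set $D=\Omega\cap\{p>t'\}$ has compact closure in $\Omega$. Each of its components contains a local maximizer of $p$, hence a point of $Z$. So $D$ is connected and contains $0$, and $0$ maximizes $p$ on $\Omega$. The boundary of $D$ is $C^2$ with outer normal $\nu$.

Multiply $u$ by a positive constant so that the flux $m$ at $0$ equals $1$. This preserves (2) and (3). By (7), $M(r)\ge0$ for small $r$. Consider
$$J=s_d\frac{\nabla u}{|\nabla u|^2}-K=|y|^{1-d}\big((V-c)\nu-(\log V)\hat y\big).$$
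By (2) and (6), $\operatorname{div}J=-d\,|y|^{-d}\delta$. The flux of $J$ through a small sphere $\partial B_r$ is $-s_dM(r)\le0$.

By hypothesis $c\ge0$. Since $1+\log V\le V$,
$$J\cdot\nu=|y|^{1-d}\big(V-c(1+\log V)\big)\ge|y|^{1-d}V(1-c)\ge0 .$$
The divergence theorem now gives
$$0\le\int_{\partial D}J\cdot\nu\,dA=-s_dM(r)-d\int_{D\setminus B_r}\frac{\delta}{|y|^d}\,dy .$$
Hence $\delta=0$, and $\nu=\hat y$ on $D\setminus\{0\}$. Every component of $\partial D$ is then a sphere about $0$ on which the outer normal of $D$ is $\hat y$. So $D$ is a ball and $p$ is radial on it. Letting $t'\downarrow t$ proves Theorem 3.6. ∎

**Case 1 (quasi-concave densities).** The set $\{p>0\}$ is convex, and $p$ is nonincreasing along rays from its mode. Apply Theorem 3.6 with $t=0$.

**Case 2 (analytic densities).** Put the isolated maximizer at $0$, and write
$$p(0)-p(y)=H(y)+O(|y|^{k+1}),$$
where $H\ge0$ is a nonzero homogeneous polynomial of degree $k$. As $r\to0$, we have $\nu(ry)\to\nabla H(y)/|\nabla H(y)|$ almost everywhere.

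By (7), $M(0+)$ is finite, so Lemma B.1 gives $\delta_r\to0$. Thus $\nabla H$ is radial, and $H=C|y|^k$ with $C>0$. It follows that $y\cdot\nabla p<0$ on a punctured neighborhood of $0$. Theorem 3.6 makes $p$ rotation invariant near $0$, and analyticity extends this to $\mathbb R^d$.

**Case 3 (nondegenerate critical points).** Suppose $S$ has a critical point $z$ with indefinite Hessian $H$. The level set through $z$ separates $\mathbb R^d$, so it is uncountable and contains a regular point. By Proposition 3.2, $F''/F'$ is bounded near $S(z)$, and
$$|\nabla S|^2\Delta S-2\nabla S^\top D^2S\,\nabla S=(F''/F')(S)\,|\nabla S|^4.$$
The quadratic terms at $z$ give $(\operatorname{tr}H)H^2=2H^3$. Since $H$ is invertible, it is a multiple of the identity, a contradiction.

So every critical point is a strict local extremum. Under gradient descent for $S$, the open basins of the local minima partition the complement of the discrete set of local maxima. That complement is connected, so there is only one local minimum. Theorem 3.3 applies. ∎

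### B.5 Proof of Proposition 4.1

We may assume $\kappa>0$. Let $a_1,\dots,a_d$ be the eigenvalues of $\Sigma^{-1}$, rescaled so that $\sum a_i=d$. In whitened principal coordinates $z$, the law $P$ is standard normal and the score is equivalent to $|z|^2$. The gradient lines of the original Euclidean metric become $t\mapsto(e^{a_it}z_i)_i$.

**Step 1 (lower bound).** Let $b$ be the unit vector along the projection of $(1,\dots,1)$ onto the orthogonal complement of $(a_i)_i$. Then $\sum a_ib_i=0$ and $\sum b_i=\kappa\sqrt d$. The function
$$L(z)=\sum_ib_i\log z_i^2,$$
set to $0$ on the coordinate hyperplanes, is constant on gradient lines.

Failed runs are recorded at the mode, which is $P$-null. Conditioning on success therefore cannot increase the total variation error. Success is a product event in $(y,\tau)$, so it suffices to consider flow laws $Q$ without failures. Under such a law, $|z|^2$ and $L$ are independent. For $f=e^{is|z|^2}$ and $g=e^{itL}$, this implies
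$$|P(fg)-P(f)P(g)|\le6\,\mathrm{TV}(P,Q).$$

For a standard normal variable $\zeta$ and real $r$, the gamma integral gives
$$\mathbb E\big[(\zeta^2)^{ir}e^{is\zeta^2}\big]=(1-2is)^{-1/2-ir}\,\mathbb E(\zeta^2)^{ir},$$
$$|\mathbb E(\zeta^2)^{ir}|=(\cosh\pi r)^{-1/2}\ge e^{-\pi^2r^2/4}.$$
Multiplying over the coordinates,
$$P(fg)=P(f)P(g)\,(1-2is)^{-it\kappa\sqrt d}.$$

Choose $2s=-\sqrt{2/d}$ and $t=\sqrt2/\pi$. Then $|P(f)|=(1+2/d)^{-d/4}\ge e^{-1/2}$ and $|P(g)|\ge e^{-1/2}$. Since $\arctan x\ge\pi x/4$ on $[0,1]$,
$$\big|(1-2is)^{-it\kappa\sqrt d}\big|=\exp\big(t\kappa\sqrt d\,\arctan\sqrt{2/d}\big)\ge e^{\kappa/2}.$$
Thus $6\,\mathrm{TV}(P,Q)\ge e^{-1}(e^{\kappa/2}-1)\ge\kappa/(2e)$. The lower bound follows from $12e<33$.

**Step 2 (upper bound).** The bound is trivial unless $\kappa\le1/5$. Write $z=e^\ell\omega$ with $|\omega|=1$. Under $P$, the direction $\omega$ is uniform and independent of $\ell$. Also $\operatorname{Var}\ell=\frac14\psi'(d/2)\le1/d$, where $\psi'$ is the trigamma function.

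Put $h(\omega)=\sum a_i\omega_i^2$. Along a gradient line,
$$\frac{d\omega}{d\ell}=X(\omega):=\tfrac12\nabla\log h(\omega),$$
where all differential operators in this step are taken on the sphere. Let $\phi_t$ be the flow of $X$, and let $\ell'$ be an independent copy of $\ell$. The oracle outputs $(\ell',\phi_{\ell'-\ell}(\omega))$, whereas $(\ell',\omega)$ has law $P$.

For smooth $f$, integration by parts gives $\frac{d}{dt}\mathbb Ef(\phi_t\omega)=-\mathbb E[f(\phi_t\omega)\operatorname{div}X(\omega)]$. Therefore
$$\mathrm{TV}(P,Q^\star)\le\tfrac12\,\mathbb E|\ell-\ell'|\;\mathbb E|\operatorname{div}X|\le\frac{\mathbb E|\operatorname{div}X|}{\sqrt{2d}}.$$

The function $h-1$ is a spherical harmonic of degree two, so $\Delta h=-2d(h-1)$. Hence $\operatorname{div}X\le d(1-h)/h$. Since $\operatorname{div}X$ has mean zero,
$$\mathbb E|\operatorname{div}X|=2\,\mathbb E(\operatorname{div}X)_+\le2d\,\|h-1\|_2\,\|1/h\|_2 .$$

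Let $\eta^2=\sum(a_i-1)^2=d\kappa^2/(1-\kappa^2)\le d/24$. Then
$$\|h-1\|_2^2=\frac{2\eta^2}{d(d+2)}\le\frac{2\eta^2}{d^2}.$$
The number $k$ of indices with $a_i<1/2$ is at most $4\eta^2\le d/6$. If $k=0$, then $h\ge1/2$. Otherwise $d\ge6$ and $h\ge\beta/2$, where $\beta\sim\mathrm{Beta}(\frac{d-k}2,\frac k2)$. In that case $k\le(d-4)/2$, so
$$\mathbb E\beta^{-2}=\frac{(d-2)(d-4)}{(d-k-2)(d-k-4)}\le4 .$$
In both cases $\|1/h\|_2\le4$. Combining these bounds,
$$\mathrm{TV}(P,Q^\star)\le\frac{8\eta}{\sqrt d}=\frac{8\kappa}{\sqrt{1-\kappa^2}}\le9\kappa .\qquad∎$$
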